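# INERTIAL SHRINKING TSENG METHODS WITHOUT SUMMABLE STEP SIZE INCREMENTS, AND THE SHARP CONTINUITY THRESHOLD IN $L_p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo, Owolabi and Alakoya stated that their self-adaptive inertial shrinking Tseng method converges for uniformly continuous pseudomonotone operators in every 2-uniformly convex, uniformly smooth Banach space, provided the step size increments are summable. We remove the summability condition and show that the continuity required depends on the space. Throughout, a solution is assumed to exist and the inertial parameters are bounded. In $L_p$ with $1<p<2$ and dimension at least two, the method converges for all pseudomonotone operators with modulus of continuity $O(\omega)$ if and only if $\liminf_{t\downarrow0}\omega(t)/t^{2-p}=0$, whatever the increments. The published statement holds with arbitrary increments if the space is also 2-uniformly smooth, but it is false whenever the space is not isomorphic to a Hilbert space. We then recentre the forward step. The resulting method converges strongly in every reflexive, smooth, strictly convex space with the Kadec–Klee property. It needs only a continuous operator with a Minty solution, and either bounded increments or at most linear growth of the operator.

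**Keywords.** Duality mapping; Non-Lipschitz operator; Self-adaptive step size; Shrinking projection.

**2020 Mathematics Subject Classification.** 47J20, 47J25, 65K15, 46B20.

## 1. INTRODUCTION

Let $E$ be a real Banach space, let $C\subset E$ be nonempty, closed and convex, and let $A:E\to E^*$. The variational inequality problem asks for a point of
$$VI(C,A)=\{z\in C:\langle y-z,Az\rangle\ge0\ \ \forall y\in C\}.$$
Its Minty solutions are the points of
$$M(C,A)=\{z\in C:\langle y-z,Ay\rangle\ge0\ \ \forall y\in C\}.$$

In a Hilbert space, Tseng's variant [2] of the extragradient method [3] is
$$y_n=P_C(w_n-\lambda_nAw_n),\qquad w_{n+1}=y_n-\lambda_n(Ay_n-Aw_n).$$
Shehu [4] extended it to 2-uniformly convex, uniformly smooth spaces for monotone Lipschitz operators. To dispense with the value of the Lipschitz constant, Liu and Yang [5] used the rule
$$\lambda_{n+1}=\min\{\sigma_n,\ \lambda_n+\rho_n\},\qquad \sigma_n=\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\tag{1.1}$$
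with summable increments $\rho_n\ge0$. Here $\sigma_n=+\infty$ if $Aw_n=Ay_n$. Other linesearch-free methods handle monotone, locally Lipschitz operators [6, 7].

Wang, Liu and Yang [8] analysed (1.1) for uniformly continuous quasimonotone operators in Hilbert spaces, allowing $\lambda_n\to0$. They keep the increments summable, and their strong convergence theorem in infinite dimensions needs an additional condition resembling strong pseudomonotonicity.

Strong convergence can instead be enforced by the shrinking projections of Takahashi, Takeuchi and Kubota [9]. Tan and Cho [10] combined these with inertia and nonincreasing step sizes for Lipschitz pseudomonotone operators in Hilbert spaces. With a linesearch, accumulated cuts also allow monotonicity to be replaced by the existence of a Minty solution, in Euclidean and Hilbert spaces [11, 12].

Mewomo, Owolabi and Alakoya [1] proposed the following method in a 2-uniformly convex, uniformly smooth space. The notation and the constants $c,\kappa$ are recalled in Section 2.

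---

**Algorithm 1.1** ([1, Algorithm 3.1]). Choose $0<\mu<1/(\kappa\sqrt{2c})$, $\lambda_1>0$, a bounded real sequence $\{\theta_n\}$, numbers $\rho_n\ge0$ and $x_0,x_1\in E$. Put $C_1=C$ and iterate
$$\begin{cases}
w_n=J^{-1}(Jx_n+\theta_n(Jx_n-Jx_{n-1})),\\
y_n=\Pi_CJ^{-1}(Jw_n-\lambda_nAw_n),\\
z_n=J^{-1}(Jy_n-\lambda_n(Ay_n-Aw_n)),\\
C_{n+1}=\{u\in C_n:\phi(u,z_n)\le\phi(u,w_n)-(1-q_n)\phi(y_n,w_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases}$$
where $\lambda_{n+1}$ is given by (1.1) and $q_n=2c\mu^2\kappa^2\lambda_n^2/\lambda_{n+1}^2$.

---

Their main result [1, Theorem 4.1] is the following statement.

**(S)** *If $A$ is pseudomonotone and uniformly continuous, $VI(C,A)\neq\emptyset$ and $\sum\rho_n<\infty$, then $x_n\to\Pi_{VI(C,A)}x_0$.*

The proof relies on a positive lower bound for $\lambda_n$ [1, Lemma 4.1]. That bound is derived from $\|Ax-Ay\|\le K\|x-y\|+\varepsilon$ with $\varepsilon$ proportional to $\|w_n-y_n\|$. However, $K$ then depends on $n$. We shall see that this gap cannot be filled in general, while the summability assumption is unnecessary. Our results are as follows.

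(i) A recentred form of Algorithm 1.1, with the same rule (1.1), has the conclusion of (S) for **arbitrary** increments. This holds in every reflexive, smooth, strictly convex space with the Kadec–Klee property. Continuity and a Minty solution suffice for strong convergence to a solution if the increments are bounded or $A$ grows at most linearly (Theorem 4.1).

(ii) In 2-uniformly convex, uniformly smooth spaces, the unchanged Algorithm 1.1 has the same properties under a condition on the product of the moduli of continuity of $A$ and $J$. This condition is automatic in 2-uniformly smooth spaces (Theorem 4.2).

(iii) In $L_p$, $1<p<2$, of dimension at least two, we determine exactly which moduli of continuity guarantee convergence of Algorithm 1.1 (Theorem 5.1). For Hölder operators, the exponent must exceed $2-p$.

(iv) Statement (S) fails in every 2-uniformly convex, uniformly smooth space that is not isomorphic to a Hilbert space (Theorem 5.2).

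To our knowledge, (i) and (ii) are new even in Hilbert spaces.

Section 2 collects the tools, Section 3 describes the recentred method, and Section 4 analyses both methods. Section 5 contains the sharpness results and examples, and Section 6 concludes.

## 2. PRELIMINARIES

Throughout, $E\ne\{0\}$ is reflexive, smooth and strictly convex. It also has the Kadec–Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. All smooth uniformly convex spaces qualify, including $L_p$ for $1<p<\infty$. We write $B(z,r)$ for a closed ball.

The normalized duality mapping $J:E\to E^*$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is a homogeneous bijection with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$; see [13]. The Lyapunov functional
$$\phi(x,y)=\|x\|^2-\|y\|^2-2\langle x-y,Jy\rangle\ge0$$
satisfies
$$\phi(u,z)=\phi(u,y)+\phi(y,z)+2\langle u-y,Jy-Jz\rangle.\tag{2.1}$$
In particular, $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$.

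Let $K\subset E$ be nonempty, closed and convex. For $w\in E$ and $\eta\in E^*$, the function $F(y)=\|y-w\|^2+2\langle y,\eta\rangle$ has a unique minimizer $y=T_K(w,\eta)$ on $K$, characterized by
$$\langle u-y,J(w-y)-\eta\rangle\le0\quad\forall u\in K.\tag{2.2}$$
The generalized projection $\Pi_Kx=T_K(0,-Jx)$ minimizes $\phi(\cdot,x)$ on $K$.

**Definition 2.1.** The operator $A$ is *monotone* on $K$ if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in K$. It is *pseudomonotone* on $K$ if $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$ for all $x,y\in K$.

The set $M(C,A)$ is closed and convex. By Minty's lemma, it equals $VI(C,A)$ when $A$ is continuous and pseudomonotone on $C$.

**Definition 2.2.** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$ and tends to $0$ at $0$. We also put
$$\begin{aligned}
\omega_J(t)&=\sup\{\|Jx-Jy\|:x,y\in B(0,1),\ \|x-y\|\le t\},\\
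\omega_{z,r}(t)&=\sup\{\|Ax-Ay\|:x,y\in B(z,r),\ \|x-y\|\le t\}.
\end{aligned}$$

The next lemma is standard; for (ii), compare [14].

**Lemma 2.1.** (i) *$T_K$ is norm continuous on $E\times E^*$.*

(ii) *If closed convex sets $K_n$ decrease to $K=\bigcap K_n\ne\emptyset$, then $\Pi_{K_n}x_0\to\Pi_Kx_0$.*

*Proof.* Let $y=T_K(w,\eta)$. Suppose that $\limsup F(y_k)\le F(y)$ and that all weak cluster points of $\{y_k\}$ lie in $K$. Coercivity, weak lower semicontinuity and uniqueness of the minimizer give $y_k\rightharpoonup y$. Hence $\|y_k-w\|\to\|y-w\|$, and $y_k\to y$ by the Kadec–Klee property.

For (i), apply this to $y_k=T_K(w_k,\eta_k)$, where $(w_k,\eta_k)\to(w,\eta)$. These points are bounded, and the functions they minimize converge to $F$ uniformly on bounded sets. For (ii), apply it to $y_k=\Pi_{K_k}x_0$, using $K\subset K_k$. □

The following known facts [13, 15] are needed only for Algorithm 1.1.

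**Lemma 2.2.** *Let $E$ be 2-uniformly convex and uniformly smooth. Then $J$ and $J^{-1}$ are uniformly continuous on bounded sets, and there are $c,\kappa>0$ with*
$$c^{-1}\|x-y\|^2\le\phi(x,y)\le2\kappa^2\|Jx-Jy\|^2\quad\forall x,y\in E.\tag{2.3}$$
*If $E$ is also $p$-uniformly smooth, $1<p\le2$, then $\omega_J(t)=O(t^{p-1})$ as $t\downarrow 0$. For $1<p\le2$, the space $L_p$ is 2-uniformly convex and $p$-uniformly smooth.*

These are the constants in Algorithm 1.1. Taking $y=0$ shows that $c\ge1$ and $2\kappa^2\ge1$. In particular, $\mu<1$ there.

## 3. PROPOSED METHOD

**Assumption 3.1.**

(A1) $C$ is a nonempty closed convex subset of a space $E$ as in Section 2.

(A2) $A:E\to E^*$ is norm continuous.

(A3) $M(C,A)\neq\emptyset$.

(A4) Either $\sup_n\rho_n<\infty$, or $\sup_{y\in C}\|Ay\|/(1+\|y\|)<\infty$.

---

**Algorithm 3.1.**

**Step 0:** Choose $\mu\in(0,1)$, $\lambda_1>0$, a bounded real sequence $\{\theta_n\}$, numbers $\rho_n\ge0$ and $x_0,x_1\in E$. Put $C_1=C$ and $n=1$.

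**Step 1:** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2:** Compute
$$y_n=T_C(w_n,\lambda_nAw_n)=w_n+\Pi_{C-w_n}J^{-1}(-\lambda_nAw_n).$$

**Step 3:** Put $v_n=J(w_n-y_n)+\lambda_n(Ay_n-Aw_n)$.

**Step 4:** Put
$$C_{n+1}=\{u\in C_n:\langle u-y_n,v_n\rangle\le0\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0.$$
Define $\lambda_{n+1}$ by (1.1), increase $n$ by one and return to Step 1.

---

**Remark 3.1.** (i) Step 2 is the forward step of Algorithm 1.1 with the origin moved to $w_n$. Each iteration still uses two values of $A$ and two generalized projections. No linesearch and no constant of the space is needed.

(ii) A uniformly continuous map on a convex set grows at most linearly, as one sees by subdividing segments. For such operators, (A4) places **no restriction** on $\rho_n$. Any finite $\lambda_{n+1}$ between $\min\{\lambda_n,\sigma_n\}$ and $\sigma_n$ is then allowed. In particular, one may take $\lambda_{n+1}=\sigma_n$ whenever this is finite, in the spirit of Barzilai and Borwein [16].

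(iii) The ingredients are known separately. Steps based on $\|y-w\|^2$ in a non-Euclidean norm appear in the hybrid proximal method of Ohsawa and Takahashi [17] and in Nesterov's work [18]. In Euclidean spaces, $v_n$ is the direction used by Solodov and Tseng [19].

## 4. CONVERGENCE ANALYSIS

We treat both algorithms together under Assumption 3.1. For Algorithm 1.1, the space is always 2-uniformly convex and uniformly smooth. Put $d_n=\|w_n-y_n\|$ and
$$\xi_n=\begin{cases}J(w_n-y_n)&\text{for Algorithm 3.1},\\ Jw_n-Jy_n&\text{for Algorithm 1.1},\end{cases}\qquad v_n=\xi_n+\lambda_n(Ay_n-Aw_n).$$
In Algorithm 1.1 we have $y_n=T_C(0,\lambda_nAw_n-Jw_n)$ and $v_n=Jw_n-Jz_n$. In both cases, (2.2) gives
$$\langle u-y_n,\xi_n-\lambda_nAw_n\rangle\le0\quad\forall u\in C,\tag{4.1}$$
and (1.1) gives
$$\lambda_{n+1}\|Aw_n-Ay_n\|\le\mu d_n,\qquad\lambda_{n+1}\ge\min\{\lambda_n,\sigma_n\}>0.\tag{4.2}$$

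**Lemma 4.1.** *For either algorithm, $C_{n+1}$ is closed and convex and contains every $u\in C_n$ with $\langle u-y_n,Ay_n\rangle\le0$. Consequently the iterates are well defined, $M(C,A)\subset C_\infty:=\bigcap C_n$, and both $x_n$ and $w_n$ converge strongly to $\bar x:=\Pi_{C_\infty}x_0$.*

*Proof.* By (4.1), $\langle u-y_n,v_n\rangle\le\lambda_n\langle u-y_n,Ay_n\rangle$ for $u\in C$. This proves the first assertion for Algorithm 3.1.

For Algorithm 1.1, two applications of (2.1) turn the inequality defining $C_{n+1}$ into
$$2\langle u-y_n,v_n\rangle\le q_n\phi(y_n,w_n)-\phi(y_n,z_n).\tag{4.3}$$
The right side is nonnegative, because (2.3) and (4.2) give
$$\phi(y_n,z_n)\le2\kappa^2\lambda_n^2\|Ay_n-Aw_n\|^2\le q_nd_n^2/c\le q_n\phi(y_n,w_n).\tag{4.4}$$
So the first assertion holds here too.

By induction, $M(C,A)\subset C_n$ for all $n$, and Lemma 2.1(ii) gives $x_n\to\bar x$. Since $\{\theta_n\}$ is bounded, $w_n\to\bar x$. For Algorithm 1.1, this last step uses the continuity of $J$ and $J^{-1}$. □

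**Lemma 4.2.** *For either algorithm there is $\tau\in(0,1)$ such that $d_n\to0$ along*
$$\mathcal N=\{n:\lambda_{n+1}\ge\tau\lambda_n\},$$
*if this set is infinite.*

*Proof.* For Algorithm 3.1, take $\tau\in(\mu,1)$. If $n\in\mathcal N$, then $\lambda_n\|Aw_n-Ay_n\|\le(\mu/\tau)d_n$, so $\|v_n\|\le2d_n$. As $\bar x\in C_{n+1}$,
$$(1-\mu/\tau)d_n^2\le\langle w_n-y_n,v_n\rangle\le\langle w_n-\bar x,v_n\rangle\le2d_n\|w_n-\bar x\|.$$

For Algorithm 1.1, take $\tau\in(\mu\kappa\sqrt{2c},1)$ and put $q=2c\mu^2\kappa^2/\tau^2<1$. If $n\in\mathcal N$, then $q_n\le q$, and $\bar x\in C_{n+1}$ gives
$$(1-q)d_n^2/c\le(1-q_n)\phi(y_n,w_n)\le\phi(\bar x,w_n).$$
In both cases the assertion follows from $w_n\to\bar x$. □

The next lemma replaces the lower bound claimed in [1]. It derives such a bound only under the assumption that $\bar x$ is not a solution. A related Hilbert space observation, that decreases of a vanishing step size signal small residuals, is [8, Lemma 4.3]. Here $\{\lambda_n\}$ need not converge or be bounded.

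**Lemma 4.3.** *Let $\psi$ be a modulus such that $\|\xi_n\|\le\psi(d_n)$ whenever $w_n,y_n\in B(\bar x,1)$. If*
$$\inf_{r>0}\ \liminf_{t\downarrow0}\frac{\omega_{\bar x,r}(t)\psi(t)}{t}=0,\tag{4.5}$$
*then $\bar x\in VI(C,A)$.*

*Proof.* Suppose that $\langle\bar x-u,A\bar x\rangle>0$ for some $u\in C$. By (4.1),
$$\lambda_n\langle y_n-u,Aw_n\rangle\le\|y_n-u\|\,\|\xi_n\|.$$
By continuity of $A$, there are therefore $\delta>0$ and $r_0\in(0,1]$ such that
$$\delta\lambda_n\le\psi(d_n)\quad\text{whenever }w_n,y_n\in B(\bar x,r_0).\tag{4.6}$$

**Step 1.** *We have $\liminf\lambda_n=0$.*

If $\mathcal N$ is infinite, Lemma 4.2 and (4.6) show that $\lambda_n\to0$ along $\mathcal N$. If $\mathcal N$ is finite, then $\lambda_{n+1}<\tau\lambda_n$ for all large $n$. In both cases, $\{\lambda_n:n\in\mathcal N\}$ is also bounded.

**Step 2.** *There is $L_0>0$ with $\|Aw_n-Ay_n\|\le L_0(1+d_n)$ for all $n$.*

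The sequences $\{w_n\}$ and $\{Aw_n\}$ converge. If $A$ grows at most linearly on $C$, the claim follows from $\|y_n\|\le\|w_n\|+d_n$.

Otherwise $\{\rho_n\}$ is bounded, by (A4). We have $\lambda_{n+1}\le\lambda_n+\rho_n$ for $n\in\mathcal N$ and $\lambda_{n+1}<\lambda_n$ for $n\notin\mathcal N$. Hence $\{\lambda_n\}$ is bounded, by Step 1. The arguments of $T_C$ that define $y_n$ therefore lie in a compact set. By Lemma 2.1(i), $\{y_n\}$ is relatively compact, so $\{Ay_n\}$ is bounded.

**Step 3.** *We have $\inf\lambda_n>0$.*

Since $\omega_{\bar x,r}$ is nondecreasing in $r$, (4.5) provides $r\in(0,r_0]$ such that
$$\omega_{\bar x,r}(t)\psi(t)\le\delta\mu t/4\tag{4.7}$$
for arbitrarily small $t>0$. Choose $n_0$ with $\|w_n-\bar x\|\le r/2$ for $n\ge n_0$. Then fix $t$ satisfying (4.7) and so small that
$$\lambda_*:=\frac{2\psi(t)}{\delta}\le\min\Big\{\lambda_{n_0},\ \frac{\mu}{L_0(1+2/r)}\Big\}.$$

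Suppose that $n\ge n_0$ and $\lambda_n\ge\lambda_*$. If $d_n>r/2$, Step 2 gives $\sigma_n\ge\lambda_*$.

If $d_n\le r/2$, then $w_n,y_n\in B(\bar x,r)$. By (4.6), $\psi(d_n)\ge2\psi(t)$, and so $d_n>t$. Divide $[w_n,y_n]$ into at most $2d_n/t$ pieces of length at most $t$. Then (4.7) gives
$$\|Aw_n-Ay_n\|\le\frac{2d_n}{t}\,\omega_{\bar x,r}(t)\le\frac{\mu d_n}{\lambda_*},$$
so again $\sigma_n\ge\lambda_*$.

By (4.2) and induction, $\lambda_n\ge\lambda_*$ for all $n\ge n_0$. This contradicts Step 1. □

We can now prove the two convergence theorems.

**Theorem 4.1.** *Under Assumption 3.1, the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to a point of $VI(C,A)$. If $A$ is pseudomonotone on $C$, the limit is $\Pi_{VI(C,A)}x_0$.*

*Proof.* By Lemma 4.1, $x_n\to\bar x=\Pi_{C_\infty}x_0$. Here $\|\xi_n\|=d_n$, so we may take $\psi(t)=t$ in Lemma 4.3. Condition (4.5) holds because $\sup_t\omega_{\bar x,r}(t)\to0$ as $r\downarrow0$, by continuity at $\bar x$. Thus $\bar x\in VI(C,A)$.

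If $A$ is pseudomonotone on $C$, then $VI(C,A)=M(C,A)\subset C_\infty$. Hence $\bar x$ also minimizes $\phi(\cdot,x_0)$ on $VI(C,A)$. □

**Theorem 4.2.** *Let $E$ be 2-uniformly convex and uniformly smooth, and let Assumption 3.1 hold. Suppose that*
$$\inf_{r>0}\ \liminf_{t\downarrow0}\frac{\omega_{z,r}(t)\,\omega_J(t)}{t}=0\quad\forall z\in C.\tag{4.8}$$
*Then the conclusions of Theorem 4.1 hold for Algorithm 1.1. Condition (4.8) is satisfied in each of these cases:*

(a) *$J$ is Lipschitz, as it is when $E$ is 2-uniformly smooth;*

(b) *$A$ is locally Lipschitz;*

(c) *$E$ is $p$-uniformly smooth, $1<p<2$, and $A$ is locally Hölder with exponent $\nu>2-p$.*

*Proof.* Put $R=\|\bar x\|+1$. By homogeneity, $\|Jx-Jy\|\le R\,\omega_J(\|x-y\|)$ on $B(\bar x,1)$. Apply Lemma 4.3 with $\psi=R\,\omega_J$, and conclude as in Theorem 4.1.

In case (a), $\omega_J(t)/t$ is bounded, so (4.8) follows from the continuity of $A$. For small $r$, the quotient in (4.8) is $O(\omega_J(t))$ in case (b) and $O(t^{\nu+p-2})$ in case (c). □

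In particular, the Hilbert space assertion [1, Corollary 4.1] is true in a stronger form.

**Corollary 4.1.** *Let $E$ be a Hilbert space, and take $c=2\kappa^2=1$. Let $A$ be continuous on $E$ and pseudomonotone on $C$, with $VI(C,A)\ne\emptyset$. Then Algorithm 1.1 converges strongly to $P_{VI(C,A)}x_0$ for every bounded nonnegative sequence $\{\rho_n\}$. If $A$ is uniformly continuous on $C$, this holds for every nonnegative sequence $\{\rho_n\}$.*

## 5. SHARPNESS AND EXAMPLES

Let $E$ be 2-uniformly convex and uniformly smooth. Our counterexamples to (S) share one form. Fix $a,h\in E$ with $\|h\|=1$ and a continuous function $\beta:\mathbb R\to(0,\infty)$. Put
$$\gamma(t)=a+th,\qquad C=\gamma([0,1]),\qquad Ax=-\beta(\langle x-a,Jh\rangle)\,Jh.\tag{5.1}$$
All values of $A$ are positive multiples of $-Jh$. Hence $A$ is pseudomonotone on $E$ and $VI(C,A)=\{\gamma(1)\}$. The operator inherits any modulus of continuity of $\beta$, and it is monotone on $E$ if $\beta$ is nonincreasing.

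The function
$$G(t)=\langle h,J\gamma(t)\rangle=\frac12\frac{d}{dt}\|\gamma(t)\|^2$$
is continuous. By (2.3),
$$G(s)-G(t)\ge(s-t)/c\qquad(s\ge t).\tag{5.2}$$
If $w_n=\gamma(t)$ in Algorithm 1.1, with $t\in[0,1]$, then $y_n=\gamma(s)$, where $s$ minimizes $\|\gamma(s)\|^2-2s(G(t)+\lambda_n\beta(t))$ on $[0,1]$. Thus
$$s=\min\{1,\ G^{-1}(G(t)+\lambda_n\beta(t))\}.\tag{5.3}$$

**Theorem 5.1.** *Let $1<p<2$. Let $E$ be 2-uniformly convex and $p$-uniformly smooth, and let it contain $\ell_p^2$ isometrically; any $L_p$ space of dimension at least two qualifies. Fix any parameters $\mu,\lambda_1,\{\theta_n\},\{\rho_n\}$ allowed in Algorithm 1.1. For a modulus $\omega$, the following are equivalent.*

(a) *$\liminf_{t\downarrow0}\omega(t)/t^{2-p}=0$.*

(b) *Algorithm 1.1 converges strongly to $\Pi_{VI(C,A)}x_0$, from all starting points, whenever $A$ is pseudomonotone on $C$, $VI(C,A)\ne\emptyset$, and $\|Ax-Ay\|\le L\omega(\|x-y\|)$ on $E$ for some $L>0$.*

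(c) *Assertion (b) holds for operators that are monotone on $E$.*

*Proof.* The operators in (b) are uniformly continuous, so Assumption 3.1 holds. By Lemma 2.2, (a) implies (4.8). Hence (a) implies (b) by Theorem 4.2. Clearly (b) implies (c).

Suppose that (a) fails. In (5.1), let $a,h$ be the unit basis vectors of $\ell_p^2$, and take
$$\beta(t)=b\max\{\tfrac12,\ 1-3t_+^{2-p}\},\qquad b=\lambda_1^{-1}6^{-(p-1)/(2-p)},$$
where $t_+=\max\{t,0\}$. Then $A$ is monotone and
$$\|Ax-Ay\|\le3b\min\{1,\|x-y\|^{2-p}\}.$$
Since (a) fails, the right side is at most $L\omega(\|x-y\|)$ for some $L$.

For $s\in[0,1]$ we have $G(s)=s^{p-1}(1+s^p)^{2/p-1}$. Consequently,
$$s^{p-1}\le G(s)\le2s^{p-1},\qquad\phi(\gamma(s),a)=(1+s^p)^{2/p}-1\ge s^p.$$

Start from $x_0=x_1=a$. Assume inductively that $x_{n-1}=x_n=a\in C_n$ and $\lambda_n\le\lambda_1$. Then $w_n=a$. By (5.3), $y_n=\gamma(s)$ with $G(s)=b\lambda_n$, and the choice of $b$ gives $0<s^{2-p}\le1/6$. Hence $Ay_n-Aw_n=3bs^{2-p}Jh$, and
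$$\lambda_{n+1}\le\frac{\mu s^{p-1}}{3b}\le\frac{\mu\lambda_n}{3},\qquad\text{so that}\quad q_n\ge9.$$

For $u=a$, the left side of (4.3) is
$$2s\big(G(s)-3b\lambda_ns^{2-p}\big)\le4s^p.$$
By (4.4), the right side is at least $q_n(s^p-s^2)\ge\frac{15}{2}s^p$. So $a\in C_{n+1}$ and $x_{n+1}=a$.

The iterates therefore stay at $a$, whereas the only solution is $a+h$. Thus (c) fails. □

This example uses the exact form of the $\ell_p$ norm. The next theorem shows that renorming cannot restore (S) in an infinite-dimensional $L_p$ space with $1<p<2$, or in any other space not isomorphic to a Hilbert space.

**Theorem 5.2.** *Let $E$ be 2-uniformly convex and uniformly smooth, but not isomorphic to a Hilbert space. In Algorithm 1.1, take $\theta_n=0$, any allowed $\mu,\lambda_1$, and any summable $\rho_n\ge0$. Then there are a segment $C$, a uniformly continuous operator $A$ that is pseudomonotone on $E$, and starting points such that*
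$$VI(C,A)=\{x^*\},\qquad\|x_n-x^*\|\ge\tfrac12\quad\forall n.$$

*Proof.* **Step 1.** *For some $a,h$, the function $G$ is not locally Lipschitz.*

Suppose otherwise. Since $\phi(x+tu,x)\le2t\langle u,J(x+tu)-Jx\rangle$, the closed sets
$$F_j=\{(x,u):\phi(x+tu,x)\le jt^2\ \ \forall t\in[-1,1]\},\qquad j\in\mathbb N,$$
cover $E\times E$. By Baire's theorem, some $F_j$ contains a product $B(x_*,r)\times B(u_*,r)$.

For fixed $x$, the set $\{u:(x,u)\in F_j\}$ is convex and symmetric. So $F_j$ contains $B(x_*,r)\times B(0,r)$. With $K=j/r^2$, it follows that
$$c^{-1}\|u\|^2\le\phi(x+u,x)\le K\|u\|^2\qquad(x\in B(x_*,r),\ \|u\|\le r).\tag{5.4}$$

Take $u_1,\dots,u_N$ with $\sum\|u_i\|\le r$ and independent uniform random signs $\epsilon_i$. Put $S_i=x_*+\sum_{l\le i}\epsilon_lu_l$. The linear terms in $\phi$ have mean zero, so
$$\mathbb E\,\phi(S_N,x_*)=\mathbb E\|S_N\|^2-\|x_*\|^2=\sum_{i=1}^N\mathbb E\,\phi(S_i,S_{i-1}).$$
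Together with (5.4), this gives
$$(cK)^{-1}\sum\|u_i\|^2\le\mathbb E\Big\|\sum\epsilon_iu_i\Big\|^2\le cK\sum\|u_i\|^2.$$
By homogeneity, these inequalities hold for all finite families. Kwapień's theorem [20] states that a Banach space satisfying such inequalities is isomorphic to a Hilbert space. This is a contradiction.

**Step 2.** *Construction of $\beta$.*

There is a point at which $G$ fails to be Lipschitz on every left neighbourhood, or on every right neighbourhood. After moving $a$ along the line and replacing $h$ by $-h$ if necessary, $G$ is not Lipschitz on any $[t,\frac12]$ with $t<\frac12$.

By continuity, we can choose closed intervals $I_k\subset(0,\frac12)$, of lengths $\ell_k>0$, such that $\max I_k<\min I_{k+1}$ and
$$G(\max I_k)-G(\min I_k)>33k\ell_k.\tag{5.5}$$

Consider (5.1) with $x_0=x_1=a$. By Lemma 4.1, $C_n=\gamma([t_n,1])$ for some $t_n$. Since $\phi(\gamma(t),a)$ increases on $[0,1]$, we have $w_n=x_n=\gamma(t_n)$. Write $y_n=\gamma(s_n)$. Formula (5.3) and Lemma 4.1, applied to $u=y_n$, give
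$$t_n\le t_{n+1}\le s_n,\qquad G(s_n)-G(t_n)\le\lambda_n\beta(t_n).\tag{5.6}$$

Iteration $n$ uses only the values $\beta(t_n)$ and $\beta(s_n)$, so we may define $\beta$ as the algorithm runs. Put
$$\Lambda_n=\lambda_n+\sum_{i\ge n}\rho_i,\qquad b=\frac{\ell_1}{4c\Lambda_1},\qquad m_0=0,\qquad m_n=\max\{m_{n-1},s_n\}.$$
By (1.1), $\{\Lambda_n\}$ is nonincreasing. Let $k_1=1$. Put $k_{n+1}=k_n+1$ if $4cb\Lambda_{n+1}\le\ell_{k_n+1}$, and $k_{n+1}=k_n$ otherwise. Then
$$4cb\Lambda_n\le\ell_{k_n}\quad\forall n.\tag{5.7}$$

Set $\beta=b$ on $(-\infty,0]$. Before iteration $n$, the function is defined on $(-\infty,m_{n-1}]$, with values in $[b,2b]$. This interval contains $t_n$, so $s_n$ is determined.

Call $n$ a *record* if $s_n>m_{n-1}$. Call a record *steep* if
$$G(s_n)-G(t_n)>8k_n(s_n-t_n).$$
At a steep record, choose $\beta(s_n)\in\{b,\ b+b/k_n\}$ so that $|\beta(s_n)-\beta(t_n)|\ge b/(2k_n)$. At any other record, put $\beta(s_n)=b$. In both cases, interpolate linearly on $[m_{n-1},s_n]$.

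At a steep record, (5.6) gives $s_n-t_n<b\lambda_n/(4k_n)$. Therefore
$$\lambda_{n+1}\le\frac{2k_n\mu(s_n-t_n)}{b}\le\frac{\lambda_n}{2},\qquad\text{and hence}\quad\lambda_n\le2(\Lambda_n-\Lambda_{n+1}).\tag{5.8}$$

**Step 3.** *We have $m_n<\max I_{k_n}$ for all $n\geq1$.*

Let $n$ be the first index at which this fails, and put $k=k_n$. Since $t_i\le m_{i-1}$, the intervals $[t_i,s_i]$ of the records $i\le n$ cover $[0,m_n]$. By minimality of $n$, those with $k_i<k$ lie strictly to the left of $I_k$. So those with $k_i=k$ cover $I_k$. We estimate this cover with the Stieltjes measure $dG$.

Let $i_0$ be the first index with $k_{i_0}=k$. By (5.6)–(5.8), the steep intervals of the cover have total measure at most
$$2b\sum_{\substack{i\ge i_0\\ i\text{ steep}}}\lambda_i\le4b\Lambda_{i_0}\le\ell_k.$$

By (5.2), (5.6) and (5.7), every interval of the cover has length at most $2cb\lambda_i\le\ell_k/2$. The non-steep intervals that meet $I_k$ therefore lie in an interval of length $2\ell_k$. Pass to a minimal subfamily with the same union. No point lies in three of its members, so their total length is at most $4\ell_k$. As they are not steep, their union has measure at most $32k\ell_k$.

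Thus $I_k$ has measure at most $33k\ell_k$, contrary to (5.5).

**Step 4.** *Extension of $\beta$ to $\mathbb R$.*

By Step 3, $m=\lim m_n\le\frac12$. If there are finitely many records, extend $\beta$ by the constant $\beta(m)$ to the right of $m$.

Otherwise put $\beta=b$ on $[m,\infty)$. Continuity at $m$ follows once the values assigned at records tend to $b$. This is clear if only finitely many records are steep. If infinitely many are steep, (5.8) gives $\liminf\lambda_n=0$. Then $\Lambda_n\to0$ and $k_n\to\infty$, so the assigned values again tend to $b$.

In every case, $\beta$ is continuous, and it is constant on each side of $[0,\frac12]$. Hence $A$ is uniformly continuous. Finally, $t_n\le m_{n-1}\le\frac12$ for all $n$, whereas $x^*=\gamma(1)$. □

**Corollary 5.1.** (i) *A Banach space has an equivalent 2-uniformly convex, uniformly smooth norm for which (S) holds if and only if it is isomorphic to a Hilbert space.*

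(ii) *In a two-dimensional 2-uniformly convex, uniformly smooth space, (S) holds if and only if $J$ is Lipschitz.*

*Proof.* Part (i) follows from Theorem 5.2 and Corollary 4.1. Sufficiency in (ii) is Theorem 4.2(a).

Conversely, suppose that (S) holds. Steps 2–4 above show that $G$ is locally Lipschitz on every line. In coordinates, $\|(s,t)\|^2=s^2\|(1,t/s)\|^2$ for $s\ne0$, and similarly for $t\ne0$. Hence $J$ is locally Lipschitz away from $0$. Homogeneity and compactness of the unit circle make it Lipschitz. □

We finish with three examples for Algorithm 3.1 in $E=\mathbb R$. The first shows what is gained by dropping summability.

**Example 5.1.** Let $C=[0,1]$, $A(t)=t|t|$, $x_0=x_1=1$, $\theta_n=0$ and $\mu=\lambda_1=\frac12$. The solution is $0$. Put $u_n=\lambda_nx_n$. If $u_n\le\frac12$, then $x_{n+1}=y_n=(1-u_n)x_n$ and
$$\sigma_nx_{n+1}=\frac{1-u_n}{2(2-u_n)}\in\Big[\frac16,\frac14\Big].$$
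By induction, $u_n\le\frac12$ for all $n$.

The choice $\lambda_{n+1}=\sigma_n$ gives the geometric rate $x_n\le(5/6)^{n-1}$. If instead $\Lambda=\lambda_1+\sum\rho_n<\infty$, then $x_{n+1}^{-1}-x_n^{-1}=\lambda_n/(1-u_n)\le2\Lambda$, and so $x_n\ge1/(1+2\Lambda n)$.

**Example 5.2** (for arbitrary increments, linear growth cannot be relaxed). Let $C=\mathbb R$. Let $A$ be any continuous nondecreasing function with $A=-1$ on $(-\infty,1]$ and $\limsup_{t\to\infty}A(t)/t=\infty$. Solutions exist, and all of them exceed $1$. Take $x_0=x_1=0$, $\theta_n=0$ and $\lambda_1=\frac14$.

Suppose that $n=2k-1$, $\lambda_n\le4^{-k}$ and $0\le x_n\le\sum_{1\le i<k}4^{-i}$. Then $x_{n+1}=y_n=x_n+\lambda_n$ and $\sigma_n=\infty$. Choose $T>2$ with $A(T)\ge4^{k+1}T$, and put $\rho_n=T-x_{n+1}-\lambda_n$ and $\rho_{n+1}=0$.

Then $y_{n+1}=T$ and $v_{n+1}>0$. Hence $x_{n+2}=x_{n+1}$ and $\lambda_{n+2}\le T/A(T)\le4^{-k-1}$. By induction, $x_n\le\frac13$ for all $n$, so the iterates do not approach a solution.

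**Example 5.3** (bounded inertia cannot be replaced by a growth bound). Let $\Theta_n\ge2$ tend to infinity, however slowly. Take $C=[0,1]$, $A(t)=-1-\sqrt{(t-1)_+}$, $\rho_n=0$ and $x_0=x_1=0$. The operator is uniformly continuous and pseudomonotone, and the solution is $1$. Write $\Delta_n=x_n-x_{n-1}$. We use two kinds of iteration.

- If $\theta_n=2$ and $w_n+\lambda_n\le1$, then $\Delta_{n+1}=2\Delta_n+\lambda_n$ and $\lambda_{n+1}=\lambda_n$.
- If $w_n=1+\varepsilon$ with $0<\varepsilon\le1$, then $y_n=1$ and $v_n>0$. Hence $\Delta_{n+1}=0$ and $\lambda_{n+1}\le\mu\sqrt\varepsilon$.

Put $\delta_k=8^{-k-1}$. Cycle $k\geq 1$ starts with $\Delta_n=0$ and $\lambda_n\le\delta_k$. Use the first kind of iteration until $\Delta_n\ge\delta_k$. At that point $\Delta_n\le3\delta_k$, and the iterate has advanced by at most $6\delta_k$ during the cycle. End the cycle with one iteration of the second kind, which needs $0<\theta_n\le2/\delta_k$.

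By taking the preceding $\varepsilon$ small, or $\lambda_1$ small when $k=1$, we make the cycle so long that $\Theta_n\ge2/\delta_k$ at its end. Thus $0\le\theta_n\le\Theta_n$ for all $n$, but $x_n\le6\sum\delta_k<\frac12$.

## 6. CONCLUSION

Summability of the step size increments is not what governs convergence of the shrinking Tseng method. For Algorithm 1.1, the obstruction comes from the combined irregularity of the operator and the duality mapping. We determined the exact continuity threshold in $L_p$, $1<p<2$, and showed that uniform continuity can suffice only in spaces isomorphic to Hilbert spaces. Recentring the forward step removes this obstruction under Assumption 3.1.

We have not characterized the individual norms for which (S) holds in dimension three or higher, and we prove no general rate of convergence.
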